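\documentclass[aps,pre,amsmath,amssymb,11pt,nofootinbib]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Tree{{\mathbb T}}
\def\T{{\sf T}}
\def\Sh{{\sf S}}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\cC{{\cal C}}
\def\sB{s_{\rm B}}
\def\eo{\overline{\eta}}
\def\Yb{\overline{Y}}
\def\KL{{\rm KL}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\de{{\rm d}}
\def\ind{{\bf 1}}
\def\eps{\varepsilon}
\def\prooft{\noindent{\bf Proof:} }
\def\endp{\hfill$\Box$\medskip}

\begin{document}

\title{Tree reconstruction and the limits of lossless compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A configuration of the broadcast process on a regular tree is to be stored without loss, by a rule which is the same at every vertex. The least entropy per vertex required is the Rokhlin entropy $h$. We also study the net rate $h_*\le h$, obtained when an iid payload may be stored along with the configuration and its entropy is subtracted. Both rates are at least the Bethe entropy.

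Take any symmetric channel, mixed with uniform noise, on a tree of any degree $d\ge3$. We prove that $h_*$ equals the Bethe entropy when the noise is strictly above the reconstruction threshold, and that both rates exceed it when the noise is strictly below. The dynamical glass transition is therefore a singularity of an entropy, defined on the tree itself.

For proper $q$-colorings with $d=O(q\log q)$ we compute both rates, in both phases, up to $O(\log\log q)$. When $d=c\,q\log q$ with $c>1$, they are asymptotic to $(\log q)/2c$, while the Bethe entropy is $(1-c/2+o(1))\log q$.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a random configuration $X=(X_v)$ of colors in $[q]=\{1,\dots,q\}$ has been placed on the infinite regular tree $\Tree$ of degree $d=k+1\ge3$, and that we want to store it. Each vertex may inspect the whole configuration and must then write down one symbol. All vertices use the same rule, and $X$ must be recoverable from the symbols. How small can the entropy of a symbol be?

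To be precise, regard $\Tree$ as the Cayley graph of a group $\Gamma$ with identity $o$. One may take a free group if $d$ is even, or the free product of $d$ copies of ${\mathbb Z}_2$ for any $d$. A {\em code} for an invariant process $Z$ is a countably valued process $W$ which is an equivariant measurable function of $Z$ and determines $Z$ almost surely. We set
\begin{equation}
h(Z)=\inf_W H(W_o)\, ,\qquad h_*(Z)=\inf_P\,\{h(Z,P)-H(P_o)\}\, ,
\end{equation}
where $P$ runs over finite-valued iid processes independent of $Z$. The first quantity is the Rokhlin entropy \cite{Seward}. The second is the net rate when an incompressible payload is stored as well, as in bits-back coding \cite{TBB}. Both are isomorphism invariants, and $h_*\le h$.

We take for $X$ the broadcast process: the tree-indexed Markov chain with uniform marginals and a symmetric stochastic kernel. On a line its Rokhlin entropy would be the usual entropy rate. The natural candidate on the tree is the Bethe entropy
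\begin{equation}
\sB=\log q-\frac d2\, I_0\, ,\qquad I_0=I(X_o;X_u)\, ,\quad u\sim o\, .
\end{equation}
For free groups this is Bowen's $f$-invariant \cite{Bowen1,Bowen2}. One always has $\sB\le h_*$.

Equality $h=\sB$ is known under strong spatial mixing \cite{Alpeev,AustinPodder}. It is obtained there by revealing the spins in a uniformly random order. This strategy is expected to fail before the glass phase is reached in models with a discontinuous transition, because revealed spins induce a glass transition of their own \cite{CB}. In the other direction, the standard lower bound on $h$ is sofic entropy, which counts configurations on finite graphs \cite{Bowen3}. On random regular graphs this count never exceeds $\sB$. For positive kernels without reconstruction it equals $\sB$ \cite{Shriver1}, but this does not provide a code.

The reconstruction problem asks whether the colors at distance $\ell$ retain information about $X_o$ as $\ell\to\infty$. M\'ezard and Montanari \cite{MM} identified its threshold with the dynamical glass transition. The Bethe entropy is analytic there, and a discontinuous dynamical transition is not expected to show in the free energy of a random graph. We show that it is exactly the point where the configuration can no longer be stored at net rate $\sB$.

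Given a symmetric stochastic matrix $\pi$ on $[q]$, let
\begin{equation}
\pi_\lambda(x,y)=\lambda\,\pi(x,y)+\frac{1-\lambda}{q}\, ,\qquad 0\le\lambda\le1\, .
\end{equation}
Solvability of reconstruction on the $k$-ary tree is monotone in $\lambda$ \cite{Mossel}. Let $\lambda_{\rm r}$ be the supremum of the $\lambda\in[0,1]$ for which $\pi_\lambda$ is unsolvable.

\begin{theorem}\label{th:main}
Let $d\ge3$, let $\pi$ be any symmetric stochastic matrix, and let $X$ have kernel $\pi_\lambda$.

(a) If $\lambda<\lambda_{\rm r}$, then $h_*(X)=\sB$.

(b) If $\lambda>\lambda_{\rm r}$, then $h(X)\ge h_*(X)>\sB$.
\end{theorem}

In particular $h_*$ is not analytic at $\lambda_{\rm r}$ when $0<\lambda_{\rm r}<1$. The ferromagnetic and antiferromagnetic Potts channels are two such families. The theorem covers the cases in which the threshold differs from the Kesten--Stigum one \cite{KS,Mossel,SlyPotts}. It says nothing about $\lambda=\lambda_{\rm r}$, and we do not know whether (a) holds for $h$.

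Our second result gives the size of the excess for proper colorings, whose reconstruction threshold is at $d=(1+o(1))\,q\log q$ \cite{BVVW,SlyCol}.

\begin{theorem}\label{th:col}
Let $X$ have kernel $\ind\{x\neq y\}/(q-1)$ and fix $c_0>0$. As $q\to\infty$, uniformly in $3\le d\le c_0\,q\log q$, both $h(X)$ and $h_*(X)$ are equal to
\begin{equation}\label{eq:col}
\int_0^1\Big(\log q-\frac{xd}{q}\Big)_+\de x+O(\log\log q)\, .
\end{equation}
\end{theorem}

For $d=c\,q\log q$ the integral is $(1-c/2)\log q$ if $c\le1$, and $(\log q)/2c$ if $c\ge1$. Without the positive part it would be $\sB+o(1)$.

Glassy phenomena have entered the ergodic theory of trees before. Shattering of parity check codes obstructs the weak Pinsker property \cite{ABS}, and the free Ising measure is a factor of iid exactly up to its reconstruction threshold \cite{OpenAI}. Those results concern particular models and do not determine a coding rate.

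Section \ref{sec:states} develops the entropy accounting used throughout. In Section \ref{sec:below} we construct codes by heating the configuration slowly and reversibly. In Section \ref{sec:above} we show that a nearly optimal code, when revealed gradually, discloses information continuously, and that this is impossible in a glass. Section \ref{sec:col} treats colorings and Section \ref{sec:end} lists open problems. Two self-contained lemmas are proved in the appendices.

\section{Local knowledge and its entropy}
\label{sec:states}

\subsection{Definitions}

We write $B_r(v)$ for the ball of radius $r$ and $B_r=B_r(o)$. The component of $u$ after deleting the edge $uv$ is $\Tree_{u\to v}$. Logarithms are natural and $\KL$ is relative entropy. All processes are invariant and all constructions equivariant.

A {\em state} consists of discrete random variables of finite entropy, $U_v$ for each vertex and $E_{uv}$ for each edge, such that each of $U_u$ and $U_v$ determines $E_{uv}$. One should think of $U_v$ as what $v$ knows, and of $E_{uv}$ as what has been said on the edge. We put
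\begin{equation}
F=H(U_o)-\frac12\sum_{u\sim o}H(E_{ou})\, .
\end{equation}
Sometimes an auxiliary process $\Omega$ is known to all vertices. The requirements on a state, and the entropies in this subsection and the next, are then conditional on $\Omega$.

In an {\em exchange}, each $u$ sends to each neighbor $v$ a function $M_{uv}$ of $U_u$, which is appended to $U_v$ and to $E_{uv}$.

A finite-valued process $V$ defines states $V^{[r]}$, with $U_v=V_{B_r(v)}$ and $E_{uv}=V_{B_r(u)\cap B_r(v)}$. Each is obtained from the previous one by an exchange. We let $f(V)=\inf_rF(V^{[r]})$, which is upper semicontinuous in the law of $V$. Since
\begin{equation}\label{eq:count}
|B_r|-\frac d2\,|B_r(o)\cap B_r(u)|=1\, ,
\end{equation}
we have $f(X,P)=\sB+H(P_o)$ for any independent finite-valued iid process $P$.

\subsection{Exchanges and closed edges}

The first lemma is a version of Bowen's splitting argument \cite{Bowen1}.

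\begin{lemma}\label{lem:basic}
(a) An exchange lowers $F$ by at least $\frac12\sum_{u\sim o}I(M_{uo};M_{ou}|E_{ou})$.

(b) If a state is a function of $(V,\Omega)$, then $F\ge f(V)-H(V_o|U_{B_R})$ for every $R\ge0$.

(c) Attach to the vertices, or to the edges, finite-valued labels which are conditionally independent given $V$. Suppose that the law of a label depends only on the values of $V$ in $B_1(v)$, respectively at the two endpoints. Record edge labels at both endpoints. Then adding the labels to $V$ increases $f$ by at least their conditional entropy per vertex.
\end{lemma}
\prooft
(a) The vertex entropy grows by at most $\sum_uH(M_{uo}|E_{ou},M_{ou})$. By invariance this equals
\[
\frac12\sum_u\big[H(M_{uo}|E_{ou},M_{ou})+H(M_{ou}|E_{ou},M_{uo})\big]\, .
\]
Now subtract $\frac12\sum_uH(M_{uo},M_{ou}|E_{ou})$.

(b) Exchange everything $R$ times, and then append $V_v$ to $U_v$. This raises $F$ by at most $H(V_o|U_{B_R})$. Further exchanges join the resulting state $(U,E)$ with $V^{[r]}$. The value of $F$ is then
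\[
F(V^{[r]})+H(U_o|V_{B_r})-\frac12\sum_uH(E_{ou}|V_{B_r(o)\cap B_r(u)})\, .
\]
The last two terms vanish as $r\to\infty$.

(c) Add to $V^{[r]}$ every label whose law is determined by the part of $V$ already present. By (\ref{eq:count}) this raises $F$ by exactly the stated amount. The new state arises from the $(r-1)$-th state of the labeled process by an exchange, so (a) applies.
\endp

Applying (b) to the state $U_v=W_v$ with trivial edge variables gives $h_*\ge\sB$. The next lemma says that if little entropy remains to be lost, the two sides of an edge are nearly independent along entire percolation clusters. It is a relative of the area theorem of coding theory \cite{MMU}.

\begin{lemma}\label{lem:closed}
Consider a state for which no sequence of exchanges lowers $F$ by more than $\Delta$. Let every edge $e$ be open or closed, its status being determined by $E_e$ and $\Omega$. Let $\cC(v)$ be the open cluster of $v$. Then
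\begin{equation}
\sum_{u\sim o}\prob\{ou\mbox{ closed}\}\; I\big(U_{\cC(o)};U_{\cC(u)}\,\big|\,E_{ou},\ ou\mbox{ closed}\big)\le2\Delta\, .
\end{equation}
\end{lemma}
\prooft
Exchange everything $n$ times along open edges, then once across closed edges. Apply Lemma \ref{lem:basic}(a) and let $n\to\infty$.
\endp

\subsection{Distributional recursion}

An observation of a uniform color is described by the law $Q$ of the posterior $\eta$. This is a law on the simplex whose mean is the uniform vector $\eo$. We use the Wasserstein distance between such laws.

We write $Q\preceq Q'$ if $\int g\,\de Q\le\int g\,\de Q'$ for all convex $g$. Equivalently, the first observation can be simulated from the second. The exact observation has law $Q_{\max}$. With $\|\cdot\|$ the norm of $L^2(\eo)$, put $\iota(Q)=\int\|q\eta-1\|^2\,\de Q$.

Let $\T_\lambda(Q_1,\dots,Q_k)$ be the law of the posterior at a vertex whose $k$ children are drawn from $\pi_\lambda$ and observed independently through $Q_1,\dots,Q_k$. We write $\T_\lambda Q$ when all arguments are equal. This is the recursion of \cite{MM}. It is continuous and monotone, and $\T_{\theta\lambda}=\T_\lambda\Sh_\theta$, where $\Sh_\theta$ is induced by $\eta\mapsto\theta\eta+(1-\theta)\eo$.

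The laws $\T_\lambda^nQ_{\max}$ decrease to a fixed point $Q_\lambda$. It increases with $\lambda$, and it differs from $\delta_{\eo}$ exactly when $\pi_\lambda$ is solvable.

\begin{lemma}\label{lem:rec}
(a) Consider two joint laws of a color and a finite-valued observation. The distance between their posterior laws is at most $C$ times their total variation distance. The corresponding values of $\sqrt\iota$ differ by at most $C\sqrt{\KL}$. Here $C=C(q)$, and the color need not be uniform.

(b) If $\pi$ is unsolvable, then $\iota(\T_1Q)\le\iota(Q)+C\iota(Q)^{3/2}$ with $C=C(q,k)$.
\end{lemma}
\prooft
(a) Let $p_y\in{\mathbb R}_+^q$ be the vector of joint probabilities for the observed value $y$. The map $p\mapsto|p|_1\,g(p/|p|_1)$ is Lipschitz when $g$ is, which gives the first claim. Similarly $\iota=\sum_y\Phi(\sqrt{p_y})^2$, where $\Phi$ is homogeneous of degree one and Lipschitz. Hence $\sqrt\iota$ is Lipschitz for the Hellinger distance.

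(b) Put $a_i=q\pi\eta_i-1$, with $\eta_i$ independent of law $Q$. Let $z$ be the average of $\prod_i(1+a_i)$ over colors. Then $\iota(\T_1Q)=\E\psi$, where $\psi=\|\prod_i(1+a_i)-z\|^2/z$ is bounded. Moreover
\[
\Big|\psi-\big\|{\textstyle\sum_i}a_i\big\|^2\Big|\le C\sum_{i\neq j}\|a_i\|^2\|a_j\|\, .
\]
This is trivial unless the second largest $\|a_i\|$ is small, and in that case it follows by expanding the product.

Finally $\E\|\sum_ia_i\|^2\le k\lambda_2^2\,\iota(Q)$, where $\lambda_2$ is the eigenvalue of $\pi$ with second largest modulus. The Kesten--Stigum theorem \cite{KS} gives $k\lambda_2^2\le1$.
\endp

Part (b) is the usual linearization at the trivial fixed point, as in \cite{JM}.

\section{Compression below the threshold}
\label{sec:below}

Here we prove Theorem \ref{th:main}(a). After renaming kernels we may assume that $\pi$ is unsolvable and that $X$ has kernel $\pi_{\lambda_0}$ with $\lambda_0<1$. Constants depend only on $\pi$, $\lambda_0$ and $d$. All laws in this section are invariant under every automorphism of $\Tree$.

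\subsection{Reversible updates}

An {\em update} of a $[q]$-valued process $V$ is defined as follows. Toss a fair bit at each vertex. Let $S$ be the set of vertices with bit $1$ whose neighbors all have bit $0$. Resample each $V_v$, $v\in S$, independently from a strictly positive law $\rho$ that depends on the neighboring colors. Call the result $V'$. The {\em heat} of the update is
\[
\E\Big[\ind\{o\in S\}\log\frac{\rho(V'_o)}{\rho(V_o)}\Big]\, .
\]

\begin{lemma}\label{lem:heat}
If a finite sequence of updates started from $X$ has total heat ${\cal H}$, then $h_*(X)\le\log q+{\cal H}$.
\end{lemma}

The proof uses bits-back coding with asymmetric numeral systems \cite{Duda,TBB}. This method was combined with annealing, for finite data, in \cite{Ruan}.

\medskip
\prooft
By continuity we may assume that every $\rho$ has the form $\rho(x)=a_x/A$, with positive integers $a_x$ and a common denominator $A$. The map
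\[
\Phi(x,r)=A\lfloor r/a_x\rfloor+\sum_{y<x}a_y+(r\bmod a_x)
\]
is a bijection from $[q]\times{\mathbb Z}_{\ge0}$ to ${\mathbb Z}_{\ge0}$.

Give each vertex an integer $r_v$, initially its payload $P_v$. To update $v$, compute $\Phi(V_v,r_v)$, add an independent uniform shift modulo $A$ to its last base-$A$ digit, and apply $\Phi^{-1}$. The new color has law $\rho$, whatever the past. The logarithm of $r_v$ changes by $\log[\rho(V'_v)/\rho(V_v)]+O(1/r_v)$. Given the bits and the shifts, the update is invertible.

Choose $\prob\{P_o=r\}\propto1/r$ on $e^M\le r\le e^{2M}$. As $M\to\infty$,
\[
H(P_o)=\E\log P_o+\log M+o(1)\, .
\]
The final integer $r_o$ lies in $[e^{M-K},e^{2M+K}]$, with $K$ independent of $M$. Comparing its law with the one proportional to $1/r$ on this interval gives
\[
H(r_o)\le\E\log r_o+\log(M+2K)+o(1)=H(P_o)+{\cal H}+o(1)\, .
\]

The final pair $(V,r)$ is thus a code for $(X,P)$ of entropy at most $\log q+H(P_o)+{\cal H}+o(1)$, except that encoder and decoder share independent iid labels. For a free action, such labels do not change the Rokhlin entropy \cite[Corollary 1.3]{Seward}.
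\endp

\subsection{Gibbs measures with small excess free energy}

For $\lambda\le\lambda_0$ and a process $V$ with uniform marginals, define
\begin{equation}
e_\lambda(V)=\frac d2\,\E\log\big[q\pi_\lambda(V_o,V_u)\big]\, ,\qquad
\kappa_\lambda(V)=\log q-e_\lambda(V)-f(V)\, .
\end{equation}
Let $\nu$ denote the law of $(V_o,V_u)$. Then
\begin{equation}\label{eq:kappa}
\kappa_\lambda(V)=\Big[\log q-\frac d2I(V_o;V_u)-f(V)\Big]+\frac d2\,\KL(\nu\,\|\,\pi_\lambda/q)\, .
\end{equation}
The bracket is non-negative, since it is at least $F(V^{[1]})-f(V)$. Thus $\nu$ is within $O(\sqrt{\kappa_\lambda})$ of $\pi_\lambda/q$. Absence of reconstruction improves the square root to a linear bound.

\begin{lemma}\label{lem:linear}
There are $\kappa_0>0$ and $C$ with the following property. Let $\lambda\le\lambda_0$, and let $V$ be a Gibbs measure for the edge weight $\pi_\lambda$ and some homogeneous external field. Suppose that $V$ has uniform marginals and that $\kappa=\kappa_\lambda(V)\le\kappa_0$. Then $|\nu-\pi_\lambda/q|_1\le C\kappa$.
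\end{lemma}
\prooft
As in the Edwards--Sokal coupling \cite{ES}, open each edge $uv$ with probability $\lambda\pi(V_u,V_v)/\pi_\lambda(V_u,V_v)$, and let $\omega_{uv}$ be its status. The pair $(V,\omega)$ is Gibbs, with weight $\lambda\pi$ on open edges and constant weight on closed ones. Given $V$, an edge is closed with probability at least $(1-\lambda_0)/q$.

Let $G_{u\to v}$ be the open cluster of $u$ in $\Tree_{u\to v}$, together with its colors. A hat will indicate conditioning on $ou$ being closed, an event of probability $c$.

{\em Step 1: approximate independence.} Let $E_{uv}$ consist of $\omega_{uv}$ and, if the edge is open, its two colors. Let $U_v$ consist of $V_v$ and the adjacent $E_{uv}$. From $H(U_o)\le\log q+dH(E_{ou}|V_o)$ we get
\[
F\le\log q-\frac d2I(V_o;V_u)+\frac d2H(\omega_{ou}|V)+\frac d2\,c\,\widehat I(V_o;V_u)\, .
\]
We have $c\,\widehat I(V_o;V_u)\le\KL(\nu\|\pi_\lambda/q)$, because under $\pi_\lambda/q$ the endpoints of a closed edge are independent. By (\ref{eq:kappa}) and Lemma \ref{lem:basic}(c), $F\le f(V,\omega)+\kappa$. Lemmas \ref{lem:basic}(b) and \ref{lem:closed} then give
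\[
\widehat I(G_{u\to o};G_{o\to u})\le C\kappa\, .
\]

Given $(V_u,V_o)$, the two clusters are independent of $\omega_{ou}$. Also $\nu\le C\widehat\nu$. Therefore:
\begin{itemize}
\item[$(\star)$] The law of $(\omega_{ou},G_{u\to o},G_{o\to u})$ is within relative entropy $C\kappa$ of the following one. Draw $(V_u,V_o)$ from $\pi_\lambda/q$ and $\omega_{ou}$ as above. Then draw each cluster independently from its law given its root color.
\end{itemize}

{\em Step 2: distant colors carry little information.} Let $G^n_{u\to v}$ consist of the shape of the cluster down to depth $n$ and its colors at depth exactly $n$. Let $Q^n$ be the law of the posterior of $V_u$ given $G^n_{u\to v}$.

Apply $(\star)$ to the $k$ children of a vertex in turn and use the chain rule. Up to relative entropy $C\kappa$, the children are independently erased with probability $1-\lambda$, and are otherwise drawn from $\pi$ and observed through $Q^n$. By Lemma \ref{lem:rec}(a), $Q^{n+1}$ differs from
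\[
\T_1\big(\lambda Q^n+(1-\lambda)\delta_{\eo}\big)
\]
by at most $C\sqrt\kappa$, both in distance and in $\sqrt\iota$. By Lemma \ref{lem:rec}(b) there are $\iota_0>0$ and $\theta<1$ such that
\[
\iota(Q^n)\le\iota_0\quad\Longrightarrow\quad\sqrt{\iota(Q^{n+1})}\le\theta\sqrt{\iota(Q^n)}+C\sqrt\kappa\, .
\]

Since $\pi$ is unsolvable, $\iota(\T_1^jQ_{\max})<\iota_0/2$ for some $j$. By monotonicity and uniform continuity, $\iota(Q^j)\le\iota_0$ if $\kappa_0$ is small. Hence $\iota(Q^n)\le C\kappa$ for large $n$. (If $\kappa=0$ there is nothing to prove.)

{\em Step 3: the edge marginal.} Fix such an $n$. Let $\eta_u$ and $\eta_o$ be the posteriors of $V_u$ given $G^n_{u\to o}$ and of $V_o$ given $G^n_{o\to u}$, under $\widehat\prob$. By $(\star)$ and Lemma \ref{lem:rec}(a), $\widehat\E\|q\eta_u-1\|^2\le C\kappa$.

The Gibbs property gives $\widehat\nu(x,y)=\widehat\E[\eta_u(x)\eta_o(y)]$. Setting $a=\widehat\E[q\eta_u-1]$, we obtain
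\[
\nu(x,y)\propto\pi_\lambda(x,y)\,\big[1+a(x)+a(y)+O(\kappa)\big]\, .
\]
As $\sum_xa(x)=0$ and the marginals of $\nu$ are uniform, $a+\pi_\lambda a=O(\kappa)$. The eigenvalues of $\pi_\lambda$ are at least $-\lambda_0$, so $a=O(\kappa)$.
\endp

\subsection{Slow heating}

At a fixed $\lambda$ we use updates with
\[
\rho(x)\propto e^{b(x)}\prod_{u\sim v}\pi_\lambda(x,V_u)\, .
\]
The field $b$ is chosen at each update so that the marginals stay uniform. Such a field is obtained by minimizing $\E\log\sum_xe^{b(x)}\prod_u\pi_\lambda(x,V_u)$ subject to $\sum_xb(x)=0$. It is uniformly bounded, because the entries of $\pi_\lambda$ are bounded below. The field then contributes nothing to the heat, which equals $e_\lambda(V')-e_\lambda(V)$.

Repeated updates approach Gibbs measures, by the free energy argument of \cite{Holley,Shriver2}. Here are the details. Let $Z$ consist of $V$, the bits and $V'$. Lemma \ref{lem:basic}(c) gives
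\[
f(Z)\ge f(V)+\log2-\E\big[\ind\{o\in S\}\log\rho(V'_o)\big]\, .
\]
Lemma \ref{lem:basic}(b), applied to the states of $V'$ with the bits appended at the vertices, gives
\[
f(V')+\log2\ge f(Z)-H\big(V_o\,\big|\,V'\mbox{ and bits on }B_{r+1}\big)\, .
\]

Let $D_r(V)$ be the mean relative entropy of the law of $V_o$ given $V_{B_r\setminus o}$ with respect to $\rho$. Let $\alpha_r=\prob\{S\cap B_r=\{o\}\}>0$. When $o\in S$, predict $V_o$ by its conditional law if $S\cap B_r=\{o\}$, and by $\rho$ otherwise. This bounds the last conditional entropy by
\[
-\E\big[\ind\{o\in S\}\log\rho(V_o)\big]-\alpha_rD_r(V)\, .
\]
Altogether $\kappa_\lambda(V')\le\kappa_\lambda(V)-\alpha_rD_r(V)$.

Since $\kappa_\lambda\ge0$, every $D_r$ tends to zero under repeated updates. Any subsequential limit is therefore Gibbs for some field, and by semicontinuity its $\kappa_\lambda$ is at most the initial value. By Lemma \ref{lem:linear}, if initially $\kappa_\lambda\le K\le\kappa_0$, then for any $\delta>0$ finitely many updates achieve $|\nu-\pi_\lambda/q|_1\le CK+\delta$.

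Now lower $\lambda$ by $\delta$. This changes $\kappa$ by
\begin{equation}\label{eq:work}
e_\lambda(V)-e_{\lambda-\delta}(V)\le\frac d2\,\KL(\pi_\lambda/q\,\|\,\pi_{\lambda-\delta}/q)+C\delta\,|\nu-\pi_\lambda/q|_1\le C(\delta^2+\delta K)\, .
\end{equation}

Start from $X$, for which $\kappa_{\lambda_0}=0$, and alternate the two operations $n$ times with $\delta=\lambda_0/n$. Define $K_0=0$ and $K_{i+1}=K_i+C(\delta^2+\delta K_i)$. After $i$ stages, $K_i$ bounds both $\kappa$ and the sum of the increments (\ref{eq:work}). Since $K_n=O(1/n)$, the condition $K_i\le\kappa_0$ holds throughout when $n$ is large.

We have $e_0=0$ and $e_{\lambda_0}(X)=\frac d2I_0$. The total heat is thus at most $-\frac d2I_0+O(1/n)$, and Lemma \ref{lem:heat} gives $h_*(X)\le\sB$. This proves Theorem \ref{th:main}(a).

\section{Excess entropy above the threshold}
\label{sec:above}

Here we prove Theorem \ref{th:main}(b). After renaming, $X$ has kernel $\pi$ and $Q_\lambda$ is non-trivial for some $\lambda<1$. The linear span of the support of $Q_\lambda$ increases with $\lambda$, so it changes only finitely often. We may therefore fix $\lambda<p<p'<1$ such that $Q_\lambda$ is non-trivial and the supports of $Q_\lambda$ and $Q_p$ have the same span.

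The slack between $\lambda$ and $p$ allows the recursion to correct small errors. The following statement is proved in Appendix \ref{app:stab}.

\begin{lemma}\label{lem:stab}
There is $\sigma>0$ with the following property. Let ${\cal Q}_0,{\cal Q}_1,\dots$ be sets of posterior laws, with every element of ${\cal Q}_0$ within distance $\sigma$ of $Q_\lambda$. Suppose that every element of ${\cal Q}_{n+1}$ is within $\sigma_n$ of $\T_p(Q_1,\dots,Q_k)$ for some $Q_i\in{\cal Q}_n$, where $\sigma_n\le\sigma$ and $\sigma_n\to0$. Then the elements of ${\cal Q}_n$ approach the set $\{Q:Q\succeq Q_\lambda\}$ uniformly.
\end{lemma}

\subsection{A tail variable}

Let $\Omega$ consist of iid uniform labels $\omega_e\in[0,1]$ on the edges, together with an independent $\pi_\lambda$-broadcast on a $k$-ary tree for each directed edge. Its part inside $\Tree_{u\to v}$ is $\Omega_{u\to v}$. An edge is open if $\omega_e\le p$, and $\cC_{u\to v}$ is the open cluster of $u$ in $\Tree_{u\to v}$.

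Follow $X$ from $u$ into $\Tree_{u\to v}$. At the first edge of each path with $\omega_e>\lambda$, replace the remainder by the broadcast attached to that edge. This {\em grafted} configuration is a $\pi_\lambda$-broadcast with root color $X_u$.

Let $Y^j_{u\to v}$ be the posterior of $X_u$ given its generation $j$, and let $Y_{u\to v}=\lim_jY^j_{u\to v}$. The limit has law $Q_\lambda$. It is a function of $\Omega_{u\to v}$ and of $X$ on $\cC_{u\to v}$.

Fix a fine partition of the simplex into $m$ cells, and let $\Yb_{u\to v}\in{\mathbb Z}_m$ be the cell containing $Y_{u\to v}$. We choose it so that the posterior of $X_u$ given $\Yb_{u\to v}$ has a non-trivial law within $\sigma/2$ of $Q_\lambda$. Then $H(\Yb|\Omega)\ge I(\Yb;X_u)>0$. Moreover
\[
\gamma_j=H\big(\Yb_{o\to v}\,\big|\,X_{\cC_{o\to v}\cap B_j},\Omega\big)\to0\, .
\]

Suppose that $h_*(X)=\sB$. For each $\eps>0$ there are then a payload $P$, a process $W$ and a radius $R\ge1$ with
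\begin{equation}\label{eq:near}
H(W_o)\le\sB+H(P_o)+\eps\, ,\qquad H(X_o,P_o|W_{B_R})\le\eps\, .
\end{equation}
By approximation we may take $W_o$ to be a function of finitely many coordinates of $(X,P)$.

Reveal each $W_v$ with probability $t$. That is, let $V_v=(\zeta_v,\zeta_vW_v)$, with $\zeta$ iid Bernoulli$(t)$. Let $(U,E)$ be the state $V^{[R]}$. Let $G_{u\to v}$ be the family of the $U_w$ with $w\in\cC_{u\to v}$, and $G^{<\ell}_{u\to v}$ its part at depth less than $\ell$. Define
\begin{equation}
\phi(t)=\sum_{v\sim o}H(\Yb_{o\to v}|G_{o\to v},\Omega)\, ,\qquad
\phi_\ell(t)=\sum_{v\sim o}H(\Yb_{o\to v}|G^{<\ell}_{o\to v},\Omega)\, .
\end{equation}

\begin{lemma}\label{lem:local}
For all $t$, $j$ and $\ell\ge1$,
\[
0\le\phi_\ell(t)-\phi(t)\le d\,\Big[\gamma_j+(p/p')^\ell\,|B_j|\log q+\frac{4k^\ell\eps}{1-p'}\Big]\, .
\]
\end{lemma}

\begin{lemma}\label{lem:gap}
There is $\delta>0$, independent of $P$, $W$, $R$ and $t$, such that $\phi(t)<\delta$ implies $\phi(t)=0$.
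\end{lemma}

These lemmas contradict each other. We may assume $\delta<dH(\Yb|\Omega)=\phi_\ell(0)$. For $\ell>j$ we have $\phi_\ell(1)\le d(\gamma_j+|B_j|\eps)$. Choose $j$, then $\ell$, then $\eps$, so that this bound and the one in Lemma \ref{lem:local} are both below $\delta/2$.

The function $\phi_\ell$ is continuous, since it involves finitely many $\zeta_v$. So $\phi_\ell(t)=\delta/2$ for some $t$, and then $0<\phi(t)<\delta$. Theorem \ref{th:main}(b) follows once the two lemmas are proved.

\subsection{Information from a good code is local}

We prove Lemma \ref{lem:local}. Write $h_2$ for the binary entropy. The state $V^{[0]}$ has $F=h_2(t)+tH(W_o)$.

Take any state obtained from it by exchanges and append $W_v$ at each vertex. This raises $F$ by at most $(1-t)H(W_o)$. By Lemma \ref{lem:basic}(b) for the process $(X,P,\zeta)$, the result is at least $\sB+H(P_o)+h_2(t)-\eps$. In view of (\ref{eq:near}), exchanges lower $F$ by at most $2\eps$ in total.

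Let $\cC'$ denote clusters at parameter $p'$. Lemma \ref{lem:closed} gives, for every edge,
\begin{equation}\label{eq:markov}
I\big(U_{\cC'_{u\to v}};U_{\cC'_{v\to u}}\,\big|\,E_{uv},\Omega\big)\le\frac{4\eps}{1-p'}\, .
\end{equation}

Fix a neighbor $v$ of $o$, work in $\Tree_{o\to v}$, and put $Z=X_{B_j}$. The corresponding term of $\phi_\ell-\phi$ is at most $\gamma_j+I(Z;G|G^{<\ell},\Omega)$.

Condition on $\Omega$. Let $A\subseteq A'$ be the vertices at depth $\ell$ of $\cC_{o\to v}$ and $\cC'_{o\to v}$, in a fixed order. Let $N=G^{<\ell}$, and let $N'$ be its analogue for $\cC'_{o\to v}$. For $w\in A'$ with parent $w'$, put $G_w=G_{w\to w'}$ and
\[
i_w=I\big(G_w;\,N',(G_x)_{x\in A',\,x<w}\,\big|\,E_{ww'}\big)\, .
\]
By (\ref{eq:markov}), the mean of $\sum_{w\in A'}i_w$ is at most $4k^\ell\eps/(1-p')$. Since $N$ determines $E_{ww'}$ for $w\in A$,
\begin{align*}
I(Z;G|N)&\le\sum_{w\in A}I\big(G_w;\,Z,N',(G_x)_{x\in A',\,x<w}\,\big|\,E_{ww'}\big)\\
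&=\sum_{w\in A}\Big[i_w+I\big(G_w;Z\,\big|\,N',(G_x)_{x\in A',\,x<w}\big)\Big]\, .
\end{align*}

Summed over all of $A'$, the last mutual informations would give at most $H(Z)$. They do not depend on which of the $p'$-open edges in the first $\ell$ levels are also $p$-open. Averaging over this choice, as in the proof of Shearer's inequality, retains each term with probability $(p/p')^\ell$. This proves the lemma. \endp

\subsection{Knowledge of the tail corrects itself}

We prove Lemma \ref{lem:gap}. Suppose that $\phi(t)<\delta<1/2$. There are estimators $\widehat Y_{u\to v}$ of $\Yb_{u\to v}$ with error probability at most $\delta$, which are functions of $\Omega_{u\to v}$ and of $G_{u\to v}$ truncated at some finite depth. In particular they depend on $(X,P,\zeta)$ only within some distance $R'$ of $u$.

The errors $\xi_u=(\widehat Y_{u\to v}-\Yb_{u\to v})_{v\sim u}$ satisfy $H(\xi_o)\le d[h_2(\delta)+\delta\log m]$.

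{\em Step 1: the errors create little dependence between branches.} Let $A_{u\to v}$ consist of $\Omega_{u\to v}$ and of the pairs $(X_w,\widehat Y_{w\to w'})$ for $w\in\cC_{u\to v}$, where $w'$ is the next vertex towards $v$.

Consider the state in which $v$ knows $\xi_v$, $X_v$ and the colors across its open edges. An open edge carries its two colors and a closed edge carries nothing. Then
\[
F\le\sB+(1-p)\frac d2I_0+H(\xi_o)\, .
\]
By Lemma \ref{lem:basic}(b) for $(X,P,\zeta)$, exchanges cannot bring $F$ below $\sB$.

When $ou$ is closed, $A_{u\to o}$ is determined by $\Omega$ and the knowledge held in the cluster of $u$. The pair $(A_{u\to o},A_{o\to u})$ is independent of the status of $ou$. Its mutual information is at least $I_0$. It is also unchanged by conditioning on $\Omega$, since each member is independent of the part of $\Omega$ outside its own half-tree. Lemma \ref{lem:closed} therefore gives
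\begin{equation}\label{eq:leak}
I(A_{u\to o};A_{o\to u})-I_0\le\frac{2H(\xi_o)}{1-p}\, .
\end{equation}

The left side is the relative entropy with respect to the law in which $(X_u,X_o)$ is drawn first and each half is then drawn independently given its root color. Apply this to the $k$ children of $o$ in turn. By the chain rule, the variables $A_{u\to o}$ of the open children are then conditionally independent given $X_o$, each depending on $X_o$ only through $X_u$, up to relative entropy $2kH(\xi_o)/(1-p)$.

{\em Step 2: distant estimates follow the recursion.} Define observations $O^0_{u\to v}=\widehat Y_{u\to v}$ and
\[
O^{n+1}_{o\to v}=\big(\widetilde O^n_{u\to o}\big)_{u\sim o,\,u\neq v}\, .
\]
Here $\widetilde O^n_{u\to o}=O^n_{u\to o}$ if $ou$ is open, and otherwise it is a fresh independent sample of the same law. With fresh randomness, $O^n_{u\to v}$ can be computed from $A_{u\to v}$, and also from $(G_{u\to v},\Omega)$.

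Let ${\cal Q}_n$ be the set of laws of the posterior of $X_o$ given $O^n_{o\to v}$, for $v\sim o$. Under exact conditional independence these laws would evolve by $\T_p$. By Step 1, Pinsker's inequality and Lemma \ref{lem:rec}(a), the error is at most $\sigma$ for every $n$, provided $\delta$ is small. For small $\delta$, ${\cal Q}_0$ is also within $\sigma$ of $Q_\lambda$.

For $n>R'$ the error vanishes, because $O^n_{u\to o}$ then depends only on variables inside $\Tree_{u\to o}$. Hence Lemma \ref{lem:stab} applies.

{\em Step 3: exact recovery.} Fix $j\ge1$ and $n>R'$, and consider generation $j$ of the grafted configuration in $\Tree_{o\to v}$. At a vertex $w$ which kept its original color, observe $O^n_{w\to w'}$. At any other vertex the color is known from $\Omega$, and we generate an observation with the same conditional law.

These observations are conditionally independent given generation $j$, and they depend on earlier generations only through it. The resulting posterior $Y'$ of $X_o$ is therefore a conditional expectation of $Y^j$. Its law comes from ${\cal Q}_n$ by $j$ levels of $\T_\lambda$. By Lemma \ref{lem:stab}, continuity and monotonicity,
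\[
\limsup_{n\to\infty}\E\|q(Y^j-Y')\|^2\le\iota(\T_\lambda^jQ_{\max})-\iota(Q_\lambda)\, .
\]
The right side vanishes as $j\to\infty$. Thus $Y_{o\to v}$ is a function of $(G_{o\to v},\Omega)$, and $\phi(t)=0$. \endp

\section{The rate for proper colorings}
\label{sec:col}

Here we prove Theorem \ref{th:col}. Put $L=\log q$ and $\mu=d/q\le c_0L$, so that
\[
\sB=\int_0^1(L-\mu x)\,\de x+o(1)\, .
\]

For the upper bound we use \cite[Theorem 1.4]{Seward}. It states that for a free action, $h(X)$ is at most the entropy of $X_o$ given the earlier colors, in the order defined by iid uniform labels. If the label of $o$ is $x$, the mean number of colors absent from its earlier neighbors is at most $1+qe^{-\mu x}$. By Jensen's inequality,
\[
h(X)\le\int_0^1(L-\mu x)_+\,\de x+\log2\, .
\]

For the lower bound we let the vertices decode by talking to their neighbors. A vertex which learns its color late has already heard many neighbors announce theirs, and none of them has used its color. This event is unlikely, and the code must pay for it. The same factor of two between local and global methods appears in \cite{RV}, where it is obtained differently.

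\subsection{A decoding protocol}

Let $W$ be a code of finite entropy for $Z=(X,P)$. Choose $R$ with $H(Z_o|W_{B_R})\le1$. Set $\tau=L^{-4}$ and $m=\lceil L\rceil$. Let $\Omega=(\varphi_v)$ be iid uniform on $[0,1]$. Entropies and posteriors are conditional on $\Omega$.

Initially $U_v=W_v$. At the times $\varphi_v,\varphi_v+1,\dots,\varphi_v+R$, vertex $v$ does the following.
\begin{itemize}
\item While it is undecided and some color $a$ has $\prob\{X_v=a|U_v\}>\tau$, it asks whether $X_v=a$ and records the answer. A positive answer makes it {\em decided}.
\item At its last turn it is told $Z_v$, and becomes decided if it was not already.
\item It sends $U_v$ to all its neighbors, who append it to their knowledge.
\end{itemize}
The variable $E_{uv}$ records the messages sent on $uv$. Let $t_v$ be the time at which $v$ decides. We say that its message at that time {\em announces} its color.

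Information travels only along paths with increasing times. The mean number of vertices that influence $o$ is thus at most $\sum_nd^n(R+1)^n/n!$, and all entropies are finite.

A question with success probability $s>\tau$ adds entropy $h_2(s)\le s\log(e/\tau)$. Each vertex gets at most one positive answer, so the questions cost at most $\log(e/\tau)$ in total. The last turn costs at most $1$.

Define
\[
\Delta=\E\sum_MI(M;U_o|E)\, ,
\]
where $M$ runs over the messages received by $o$, and $U_o$ and the record $E$ of the relevant edge are taken just before $M$ arrives. By invariance, $\frac12\sum_uH(E_{ou})$ at the end equals $\E\sum_MH(M|E)$. The chain rule gives
\[
F_{\rm end}\le H(W_o)+\log(e/\tau)+1-\Delta\, .
\]
Lemma \ref{lem:basic}(b) gives $F_{\rm end}\ge\sB+H(P_o)$. Hence
\begin{equation}\label{eq:rate}
H(W_o)-H(P_o)\ge\sB+\Delta-4\log L-2\, .
\end{equation}

\subsection{Late vertices lose entropy}

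For a message $M$ received by $o$, let $\ell^a_M$ be the probability, given $E$, that it announces $a$. Put $\Lambda_o=\sum_M\ell_M^{X_o}$. As messages arrive, consider
\[
\Xi=1+\frac1q\sum_a\prod_Me^{\ell^a_M}\,\ind\{M\mbox{ does not announce }a\}\, .
\]
If the next message were drawn from its law given $E$ alone, the mean of $\Xi$ would not increase. By the variational formula for relative entropy, the true mean increase of $\log\Xi$ is at most $I(M;U_o|E)$.

Initially $\Xi=2$. At the end $\Xi\ge1+e^{\Lambda_o}/q$, since no neighbor has color $X_o$. Therefore
\begin{equation}\label{eq:test}
\Delta\ge\E(\Lambda_o-L)_+-\log2\, .
\end{equation}

The law of $t_o$ has no atoms. For each color $a$, split time into $m$ consecutive intervals which are equally likely for $t_o$ given $X_o=a$ (averaging over $\Omega$). Let $j_v$ be the index of the interval containing $t_v$, for the color $X_v$. Then $(X_v,j_v)$ is uniform on $[q]\times[m]$.

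Fix $j$ and an edge $ou$, and condition on $\Omega$. We apply Lemma \ref{lem:two} of Appendix \ref{app:two} to the conversation on this edge, stopped at the two announcements. We take $Y_1=X_u$ if $j_u<j$ and $Y_2=X_o$ if $j_o=j$, with value $*$ otherwise.

The hypothesis of that lemma holds because an undecided speaker has all posteriors at most $\tau$, and it knows $E_{ou}$. The messages of $o$ contribute nothing to the quantity $\Lambda$ there. Indeed, if $o$ can announce $a$ with $j_o=j$, then $Y_1=a$ implies that $u$ has already decided. The messages of $u$ contribute at most the mean of $\ind\{j_o=j\}\sum_M\ell_M^{X_o}$, where the sum is over those messages. Summing over $u$,
\begin{equation}\label{eq:edge}
\E[\Lambda_o;\,j_o=j]\ge\sum_{u\sim o}\E\big[\Psi_u-8\sqrt\tau\,(\Psi_u+J_u)\big]\, .
\end{equation}

Here
\[
\Psi_u=\sum_a\prob\{X_u=a,\,j_u<j|\Omega\}\;\prob\{X_o=a,\,j_o=j|\Omega\}\, .
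\]
Each factor is at most $1/q$, and is an equivariant function of iid labels. On centered functions of this kind the adjacency operator has norm at most $2\sqrt k$ \cite{LN}. Consequently
\[
\frac{\mu(j-1)}{m^2}-\frac{2\sqrt k}{q}\le\sum_u\E\Psi_u\le\mu\, .
\]

For a message received by $o$ we have
\[
I(M;X_o,j_o|E)\le I(M;U_o|E)+I(M;X_o,j_o|U_o)\, .
\]
Summing over messages and using invariance gives $\sum_u\E J_u\le2[\Delta+\log(qm)]$.

Insert these bounds in (\ref{eq:edge}), and split the expectation in (\ref{eq:test}) according to $j_o$. The result is
\[
\Delta\ge\frac1m\sum_{j=1}^m\Big(\frac{\mu(j-1)}{m}-L\Big)_+-O(1+\Delta/L)\, .
\]
It follows that $\Delta\ge\int_0^1(\mu x-L)_+\,\de x-O(1)$. Together with (\ref{eq:rate}), this proves Theorem \ref{th:col}.

\section{Conclusion and open problems}
\label{sec:end}

The reconstruction threshold was defined by asking whether information survives at large distance. Theorem \ref{th:main} shows that it is also the limit of compression at net rate $\sB$. Below it, the configuration can be melted by invertible local operations with negligible loss. Above it, approximate knowledge of the tail becomes exact all at once, which a nearly optimal code does not allow.

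Three questions remain. The first is whether $h=h_*$. Heating raises the entropy of the spins, so our codes borrow randomness from the payload. We do not know whether this can be avoided close to the threshold.

The second is the value of $h_*$ at $\lambda=\lambda_{\rm r}$. Both of our arguments use some slack in the noise.

The third is the size of $h_*-\sB$ for a fixed channel. The integral in (\ref{eq:col}) equals $\max_{0\le x\le1}(xL-\mu x^2/2)$, which has the form of a free energy barrier. This suggests a lower bound on the excess by the difference between the values of the complexity functional of \cite{MM} at an unstable fixed point and at the maximal one. We have not proved such a bound.

\appendix

\section{Stability of the recursion}
\label{app:stab}

We prove Lemma \ref{lem:stab}. Let ${\cal K}$ be the set of posterior laws supported in the span of the support of $Q_\lambda$. Let ${\cal U}=\{Q:Q\succeq Q_\lambda\}$ and $\theta=\lambda/p$. Both sets are compact.

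{\em Step 1.} There is $r>0$ such that every $Q\in{\cal K}$ within distance $r$ of ${\cal U}$ satisfies $Q\succeq\Sh_\theta Q_\lambda$.

Let $K$ be the convex hull of the support of $Q_\lambda$. Its relative interior contains $\eo$, and hence $\Sh_\theta K$. It suffices to test functions $g$ on the affine hull of $K$ that are maxima of finitely many affine functions, each of which is active somewhere on $\Sh_\theta K$. We may also assume $g\ge0=g(\eo)$. Put $N=\int g\,\de Q_\lambda$. By convexity, $\int g\,\de\Sh_\theta Q_\lambda\le\theta N$.

The barycenters of laws with bounded density with respect to $Q_\lambda$ form a dense convex subset of $K$, which therefore contains its relative interior. Fix a polytope in this interior that contains a relative neighborhood of $\Sh_\theta K$. By Jensen's inequality $g\le CN$ at its vertices, so $0\le g\le CN$ on the whole polytope. Hence $g$ is $C'N$-Lipschitz.

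Extend $g$ to the simplex by orthogonal projection. If $Q$ is within $r$ of ${\cal U}$, then $\int g\,\de Q\ge(1-C'r)N$. This is at least $\theta N$ for small $r$, which proves the claim.

Since $\T_p\Sh_\theta Q_\lambda=Q_\lambda$, the map $\T_p$ sends such inputs into ${\cal U}$. By compactness, for each $a>0$ there is $\beta(a)>0$ such that inputs within $r$ of ${\cal U}$ and within $\beta(a)$ of ${\cal K}$ give outputs within $a$ of ${\cal U}$.

{\em Step 2.} For any $\beta>0$, if $\sigma$ is small, every ${\cal Q}_n$ is within $\beta$ of ${\cal K}$. Moreover ${\cal Q}_n$ approaches ${\cal K}$ as $n\to\infty$.

Every law below $Q_p$ lies in ${\cal K}$. Every output of $j$ levels of $\T_p$ is below $\T_p^jQ_{\max}$. By compactness such outputs are uniformly close to ${\cal K}$ when $j$ is large. Uniform continuity over $j$ levels gives both assertions for $n\ge j$. For $n<j$, the set ${\cal Q}_n$ is close to $\T_p^nQ_\lambda\preceq Q_p$.

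{\em Step 3.} Take $\sigma\le r/2$ small enough for Step 2 with $\beta=\beta(r/2)$. By induction, every ${\cal Q}_n$ is within $r$ of ${\cal U}$. For any $a>0$ it is eventually within $\beta(a)$ of ${\cal K}$, and then ${\cal Q}_{n+1}$ is within $a+\sigma_n$ of ${\cal U}$. \endp

\section{An inequality for two communicating parties}
\label{app:two}

The following lemma says that two parties cannot cheaply avoid a collision while both remain uncertain of their outputs. It is in the spirit of information bounds for set disjointness \cite{BJKS}.

Let $M_1,\dots,M_N$ be discrete messages generating a filtration ${\cal F}_n$, with ${\cal F}_0$ trivial. At step $n$ a prescribed party $s(n)\in\{1,2\}$ speaks, and the other party $l(n)$ listens. Party $i$ has an output $Y_i\in[q]\cup\{*\}$, and a stopping time $n_i\le N$ at which it is the speaker. Define
\begin{align*}
\alpha_i^a(n)&=\prob\{Y_i=a|{\cal F}_n\}\,\ind\{n_i>n\}\, ,\\
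\Psi&=\sum_{a\in[q]}\prob\{Y_1=a\}\,\prob\{Y_2=a\}\, ,\\
\Lambda&=\E\sum_n\sum_{a\in[q]}\alpha^a_{l(n)}(n-1)\;\prob\{Y_{s(n)}=a,\ n_{s(n)}=n\,|\,{\cal F}_{n-1}\}\, ,\\
J&=\sum_nI(M_n;Y_{l(n)}|{\cal F}_{n-1})\, .
\end{align*}

\begin{lemma}\label{lem:two}
If $\alpha^a_{s(n)}(n)\le\tau\le1/256$ for all $a$ and $n$, then $|\Lambda-\Psi|\le8\sqrt\tau\,(\Psi+J)$.
\end{lemma}
\prooft
Fix a step and condition on ${\cal F}_{n-1}$. Write $\alpha,\alpha'$ for the speaker's values before and after the step, and $\beta,\beta'$ for the listener's. We omit the index $a$. Then $\E\beta'=\beta$ and $\E\alpha'=\alpha-\ell$, where $\ell$ is the conditional probability appearing in $\Lambda$.

Let $g$ be a function of the message and of $a$, with $|g-\E g|\le\tau$ and $\Var\,g\le\Var\,\alpha'$. Apply the variational formula for relative entropy to $\pm\tau^{-1/2}(g-\E g)$, evaluated at $a=Y_{l(n)}$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
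\begin{equation}\label{eq:cov}
\Big|\sum_a\Cov(g,\beta')\Big|\le r_n:=\sqrt\tau\,I(M_n;Y_{l(n)})+\frac1{\sqrt\tau}\sum_a\beta\,\Var\,\alpha'\, .
\end{equation}

Let $\Theta_i$ be the expected sum of $\sum_a\beta\,\Var\,\alpha'$ over the steps at which $i$ speaks. Let
\[
r=\E\sum_nr_n=\sqrt\tau\,J+(\Theta_1+\Theta_2)/\sqrt\tau\, .
\]
The process $\sum_a\alpha_1\alpha_2$ goes from $\Psi$ to $0$. Summing its increments and using (\ref{eq:cov}) with $g=\alpha'$ gives $|\Lambda-\Psi|\le r$.

Let $\chi(x)=x^2$ on $[0,\tau]$, continued linearly with slope $2\tau$. Consider the process $\sum_a\chi(\alpha_1)\alpha_2$, which starts non-negative and ends at $0$.

When party $1$ speaks, use (\ref{eq:cov}) with $g=\alpha'^2/2\tau$. The mean increment is at least
\[
\sum_a\beta\,\Var\,\alpha'-2\tau\Big(\sum_a\beta\ell+r_n\Big)\, .
\]
When party $2$ speaks, bound $\chi(\beta')$ below by the tangent at $\beta$, and use (\ref{eq:cov}) with $g=\alpha'\chi'(\beta)/2\tau$. The mean increment is at least $-2\tau(\sum_a\beta\ell+r_n)$.

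Hence $\Theta_1\le2\tau(\Lambda+r)$, and the same holds for $\Theta_2$. Therefore
\[
r\le\sqrt\tau\,J+4\sqrt\tau\,(\Psi+2r)\, .
\]
Since $8\sqrt\tau\le1/2$, this gives $r\le2\sqrt\tau\,(J+4\Psi)$.
\endp

\end{document}
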